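# A Sharp Freezing Threshold for Shrinkage EM in Multivariate Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $T$ observations from a two-state Gaussian hidden Markov model in dimension $p$. The means are known to be zero, and the two well-conditioned covariance matrices are at squared Frobenius distance of order $\rho=o(p)$. We work in the range $p^{2+\theta}/\rho\le T=o(p^2)$, $\theta>0$. The EM algorithm starts from a random state path, and each M-step shrinks towards the pooled sample covariance matrix with a weight $w$ such that $(1-w)p^2/T\to\infty$. We prove a sharp transition at
$$c(w)\,p^2/T=\log(\rho T/p^2),$$
where $c(w)=1/4$ for $w\le 1/2$ and $c(w)=w(1-w)$ otherwise. On one side, all but a vanishing fraction of the states are recovered in a bounded number of iterations. On the other, the algorithm retains almost all of its initial path for polynomially many iterations, and forever if $\rho=p^{1-o(1)}$. When the pooled covariance matrix is far from spherical, the data-driven shrinkage of Fiecas, Franke, von Sachs and Tadjuidje has the same threshold, $T=p^2/(4\log\rho)$, as no shrinkage at all. While frozen, its loss exceeds that of their oracle by a factor of order $\rho T/p^2$. An explicit choice of $w$ gives recovery throughout the range.

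**Keywords:** High-dimensional covariance matrices, Baum–Welch algorithm, Random initialization, Phase transition

## 1 Introduction

A hidden Markov model (HMM) with state-dependent covariance matrices is a common description of returns in a market which alternates between regimes. For large portfolios, Fiecas et al. [5] insert the linear shrinkage of Ledoit and Wolf [10] and Sancetta [11] into the M-step of the EM algorithm. Their theory concerns an oracle which is told the states. For covariance matrices far from spherical, it applies once $T/p\to\infty$. Their evidence for the actual algorithm is numerical, and they attribute the improved path reconstruction to better conditioning.

In this paper we determine how far the oracle theory extends to the algorithm when it starts from an uninformed state path. Roughly $p^2/\log p$ observations are needed, although all matrices involved are well conditioned. We also find the exact amount of shrinkage towards the pooled covariance matrix which removes this obstacle.

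To fix the model, let $s_t\in\{+1,-1\}$ be a stationary Markov chain with stationary probabilities $\pi_\pm$, and let
$$X_t=\Sigma_{s_t}^{1/2}\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where the $\varepsilon_t$ are i.i.d. $N(0,I_p)$ and independent of the chain. Put
$$\bar\Sigma=\pi_+\Sigma_++\pi_-\Sigma_-,\qquad \Delta=\tfrac12\bar\Sigma^{-1/2}(\Sigma_+-\Sigma_-)\bar\Sigma^{-1/2},$$
$$\rho=\|\Delta\|_F^2,\qquad \kappa=p^2/T,\qquad R=\rho/\kappa .$$
The Frobenius norm is unscaled. Thus $\kappa$ is the order of the squared error of a sample covariance matrix, and $R$ is a signal-to-noise ratio. We assume throughout:

C1) The transition matrix is fixed and has positive entries. The eigenvalues of $\Sigma_\pm$ lie in a fixed compact subset of $(0,\infty)$.

C2) As $p\to\infty$, we have $\rho=o(p)$, $\kappa\to\infty$, and $R\ge p^\theta$ for some $\theta>0$.

Existing guarantees for EM concern other situations. Yang et al. [15] prove local convergence of the Baum–Welch algorithm. Wu and Zhou [14] show that randomly initialized EM learns a symmetric location mixture with known covariance matrix from nearly linearly many observations. Jin et al. [8] construct bad local maxima of the population likelihood for three or more components, whereas our obstruction is a finite-sample effect with two states.

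The closest results are those of Silva-Sánchez and Lederman [12] and Lederman et al. [9]. For noisy isotropic mixtures whose dimension is at least of the order of the cube of the sample size, they show that almost every partition is a fixed point of Lloyd's algorithm. They identify the cause as the influence of each observation on its own cluster, and the same mechanism operates here. That it should also affect EM is suggested in [9] and observed numerically in [7]. We treat EM itself, with unknown covariance matrices and transition probabilities, in a range where $T\gg p$. We locate the transition from both sides, including its constant.

Shrinkage towards the pooled matrix is due to Friedman [6]. Its effect here resembles the tempering of Ueda and Nakano [13]. Our proofs use the near-orthogonality of the centered matrices $X_tX_t'$, which is familiar from ellipsoid fitting [2] and which we deduce from Adamczak et al. [1].

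Section 2 defines the algorithms and states the threshold. Section 3 gives its consequences for covariance estimation and for the likelihood, and Section 4 contains an example. The proofs follow the references.

## 2 Shrinkage within the EM Algorithm

### 2.1 Defining the iterations

For $x\in\mathbb R^T$ we write $\bar x=T^{-1}\sum_tx_t$ and $\|x\|_1=T^{-1}\sum_t|x_t|$. An iterate is a probability law $Q$ on paths $\sigma\in\{\pm1\}^T$. It determines the soft labels $u_t=\mathbb E_Q\sigma_t$ and
$$\hat\pi_\pm=\frac{1\pm\bar u}2,\qquad q_{ik}=\frac1{T-1}\sum_{t<T}Q(\sigma_t=i,\sigma_{t+1}=k),\qquad S_\pm(u)=\frac{\sum_t(1\pm u_t)X_tX_t'}{T(1\pm\bar u)} .$$
We consider two rules for the covariance update. With $S_0=T^{-1}\sum_tX_tX_t'$ and a deterministic weight $w=w_p\in[0,1)$, the first is
$$\hat\Sigma_\pm=(1-w)S_\pm+wS_0. \tag{P$_w$}$$
Thus (P$_0$) is the classical update. The second is that of [5, equations (5) and (11)], with known means:
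$$\hat\Sigma_\pm=(1-\hat W_\pm)S_\pm+\hat W_\pm\hat\alpha_\pm I,\qquad \hat W_\pm=\frac{N_\pm}{\hat\pi_\pm^2\|S_\pm-\hat\alpha_\pm I\|_F^2}\wedge1. \tag{F}$$
Here $\hat\alpha_\pm=\operatorname{tr}S_\pm/p$ and, with $Y_t=\frac12(1\pm u_t)X_tX_t'$,
$$N_\pm=T^{-2}\sum_{t,t'}K\Big(\frac{t-t'}{\ell}\Big)\operatorname{tr}\{(Y_t-\bar Y)(Y_{t'}-\bar Y)\}.$$
Whenever (F) is used, we also assume:

C3) $\|\bar\Sigma-\alpha I\|_F^2/p$ is bounded away from zero, where $\alpha=\operatorname{tr}\bar\Sigma/p$. The kernel $K\ge0$ is symmetric, integrable and nonincreasing on $[0,\infty)$, with $K(0)=1$. The bandwidth satisfies $1\le\ell\le\sqrt T$.

Conditions C1)–C3) correspond to the case $\gamma=1$ of assumption A2) in [5].

A deterministic path $z\in\{\pm1\}^T$ is *admissible* if $|\bar z|\le\sqrt{p/T}$ and each of the four values of $(z_t,z_{t+1})$ has relative frequency at least a fixed positive constant. A uniformly random path is admissible with probability tending to one. So is a path of any fixed symmetric Markov chain with positive transition probabilities. By conditioning, our results cover such paths when they are drawn independently of $(s,X)$.

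**Algorithm 1**

1. Let $Q^0$ be the point mass at an admissible path $z$.
2. M-step: compute $\hat\pi_\pm$, $q_{ik}$ and $\hat\Sigma_\pm$ from $Q^j$.
3. E-step: let $h_t$ be the logarithm of the ratio of the $N(0,\hat\Sigma_+)$ and $N(0,\hat\Sigma_-)$ densities at $X_t$, and set
$$Q^{j+1}(\sigma)\ \propto\ \hat\pi_{\sigma_1}\prod_{t<T}\frac{q_{\sigma_t\sigma_{t+1}}}{q_{\sigma_t+}+q_{\sigma_t-}}\ \exp\Big(\frac12\sum_th_t\sigma_t\Big). \tag{2}$$
4. Repeat steps 2 and 3.

We write $u^j$ for the soft labels of $Q^j$.

### 2.2 The threshold

Define
$$\Gamma=c(w)\,\kappa,\qquad c(w)=\begin{cases}1/4,&w\le1/2,\\ w(1-w),&w\ge1/2.\end{cases}$$
For rule (F) we put $w=0$ in this definition. We abbreviate "with probability tending to one" by w.h.p.

**Theorem 1** *Assume C1) and C2). Run Algorithm 1 either with rule (P$_w$), where $(1-w)\kappa\to\infty$, or with rule (F) under C3).*

*a) If $\limsup\Gamma/\log R<1$, there are constants $J_0$ and $C$ such that w.h.p., for some sign $\iota$,*
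$$\sup_{j\ge J_0}\|u^j-\iota s\|_1\le C/R .$$

*b) If $\liminf\Gamma/\log R>1$, there is $\nu>0$ such that w.h.p.*
$$\max_{j\le p^\nu}\|u^j-z\|_1=o(1/R).$$

*c) If $\liminf\Gamma/\log(T/p)>1$, then w.h.p.*
$$\sup_{j\ge0}\|u^j-z\|_1=o(1/R).$$

The same bounds hold for the Viterbi path, which is the mode of $Q^j$ (see Lemma 2). In b) and c), that path is therefore wrong at a fraction $1/2+o(1)$ of the time points. If $\rho=p^{1-o(1)}$, the conditions of b) and c) coincide.

The formula has the following heuristic explanation. Write $\beta=1-w$. Each observation helps to estimate the covariance matrix of its initial state, which gives it log-odds of about $\beta\kappa$ in favor of staying there. The other observations add noise of variance $2\beta^2\kappa$. The mean sensitivity of the labels to a change in their log-odds is then about $e^{-\Gamma}$. A small correlation with the true states is multiplied at each iteration by about $\beta\rho e^{-\Gamma}$. Near the threshold this is $Re^{-\Gamma}$ up to a logarithmic factor.

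In particular, weights up to $1/2$ leave the threshold unchanged. If $\kappa/\log p\to\infty$, the critical weight is given by
$$1-w^*\sim\frac{T}{p^2}\log\frac{\rho T}{p^2}. \tag{3}$$
It tends to one, whereas the weights estimated by (F) are of order $p/T$ and tend to zero.

We do not prove permanent freezing in the window between b) and c). The theorem also makes no claim about soft or data-dependent starting values, estimated means, or separation $\rho$ of order $p$.

## 3 Consequences for Estimation and Likelihood Inference

### 3.1 Comparison with the oracle

Let $\hat\Sigma_\pm(u)$ be computed by rule (F), and define the loss
$$\mathcal L(u)=\min_{\iota=\pm1}\sum_{i=\pm1}\|\hat\Sigma_i(u)-\Sigma_{\iota i}\|_F^2 .$$
Then $\mathcal L(s)$ is the loss of the oracle shrinkage estimates of [5], normalized to estimate $\Sigma_\pm$.

**Corollary 1** *Assume C1)–C3) and fix $\varepsilon>0$. There are constants $J_0,\nu>0$ such that the following hold w.h.p.*

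*a) Under rule (F) or (P$_0$), if $T\ge(1+\varepsilon)p^2/(4\log\rho)$, then $\mathcal L(u^j)/\mathcal L(s)=1+o(1)$ for all $j\ge J_0$.*

*b) Under the same rules, if $T\le(1-\varepsilon)p^2/(4\log\rho)$, then $\mathcal L(u^j)/\mathcal L(s)\asymp R$ for all $j\le p^\nu$. This holds for all $j$ if $T\le(1-\varepsilon)p^2/(4\log p)$.*

*c) Under rule (P$_w$) with $1-w=\min(1,\,T\sqrt{\log p}/p^2)$, we have $\mathcal L(u^j)/\mathcal L(s)=1+o(1)$ for all $j\ge J_0$, with no further condition on $T$.*

The weight in c) depends only on $p$ and $T$. The procedure uses it to find the states, and then applies (F) once to estimate the covariance matrices.

### 3.2 Local maxima of the likelihood

Consider the likelihood of model (1) as a function of the two covariance matrices and the transition matrix, with the initial distribution fixed at $(1/2,1/2)$.

**Corollary 2** *Assume C1), C2) and $T\le(1-\varepsilon)p^2/(4\log p)$ for some $\varepsilon>0$. Then w.h.p. the likelihood has at least $2^{T-o(T)}$ local maxima at which $\|\hat\Sigma_\pm-\bar\Sigma\|_{op}=o(1)$.*

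These maxima are asymptotically as well conditioned as $\bar\Sigma$. They are therefore unrelated to the familiar degeneracy of mixture likelihoods at singular matrices.

## 4 An Example

Let the chain be symmetric, with switching probability $0.05$. Let $\bar\Sigma$ be diagonal, with half of its diagonal entries equal to 1 and the others equal to 2. Let $2\Delta$ be the projection on the first $\lfloor p/\log p\rfloor$ coordinates, and put $\Sigma_\pm=\bar\Sigma(I\pm\Delta)$. Take $T=\lfloor p^{3/2}\rfloor$, so that $R\asymp\sqrt p/\log p$.

The oracle theory of [5] applies. Nevertheless, rule (F) w.h.p. never leaves a vanishing neighborhood of its random initial path, and it loses a factor of order $\sqrt p/\log p$ against the oracle.

Under rule (P$_w$) with $1-w=x\log p/\sqrt p$, the algorithm freezes forever if $x>1/2$. If $0<x<1/2$, it recovers all but a vanishing fraction of the states in a bounded number of iterations.

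## Proofs and Auxiliary Lemmas

Put $\beta=1-w$ and $\Lambda=\beta\kappa\to\infty$. Then
$$\Gamma=\Lambda\max_{0\le\lambda\le1}(\lambda-\beta\lambda^2),\qquad \Lambda/4\le\Gamma\le\Lambda,\qquad p/T=o(1/R).$$
By passing to subsequences we may assume $\beta\to\beta_\infty\in[0,1]$. The constants in Theorem 1 will not depend on this limit. All $O$- and $o$-terms are uniform in $t$ and in the labels under consideration. Subscripts $F$ and $op$ indicate the norm of a matrix remainder.

On $\mathbb R^T$ we use $\langle x,x'\rangle=T^{-1}\sum_tx_tx'_t$ and its norm $\|\cdot\|$. On matrices we use the trace inner product. The *density* of a set of times is its size divided by $T$. We write $\psi(x)=\min(1,e^{-x})$.

Unless stated otherwise, matrices are expressed in the coordinates $y_t=\bar\Sigma^{-1/2}X_t$, which leaves $h$ unchanged. Given the chain, $y_t\sim N(0,C_t)$, where $C_t=I+\zeta_t\Delta$ and $\zeta_t=s_t-\mathbb Es_t$. Note that $\zeta_t$ has the sign of $s_t$, and $\zeta_*\le|\zeta_t|\le2$ with $\zeta_*=2\min\pi_\pm$. Define
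$$\Psi_t=y_ty_t'-I,\qquad \Phi_t=y_ty_t'-C_t,$$
$$\mathcal Bx=\frac1T\sum_tx_t\Phi_t,\qquad \mathcal Ax=\frac1T\sum_tx_t\Psi_t=\mathcal Bx+\langle\zeta,x\rangle\Delta .$$
The adjoint of $\mathcal B$ is $(\mathcal B^*M)_t=\langle\Phi_t,M\rangle$. We have $S_0=I+\mathcal A\mathbf 1$, and for $u=z+v$,
$$S_\pm(u)-S_\pm(z)=\pm\frac{\mathcal Av-\bar v\,(S_\pm(z)-I)}{1\pm\bar u}. \tag{4}$$
Under (P$_w$), with $G_\pm=\hat\Sigma_\pm^{-1}$,
$$D:=\frac{S_+-S_-}2=\frac{\mathcal A(u-\bar u\mathbf 1)}{1-\bar u^2},\qquad \hat\Sigma_\pm=S_0\pm\beta(1\mp\bar u)D,\qquad M:=\frac{G_--G_+}2=\beta G_-DG_+ . \tag{5}$$
The corresponding vector of log density ratios is
$$h^P=\mathcal B^*M+a\zeta+b\mathbf 1,\qquad a=\langle\Delta,M\rangle,\qquad b=\varphi(\hat\Sigma_-)-\varphi(\hat\Sigma_+). \tag{6}$$
Here $\varphi(\Sigma)=\frac12(\operatorname{tr}\Sigma^{-1}+\log\det\Sigma)$, so $\nabla\varphi(\Sigma)=\frac12\Sigma^{-1}(\Sigma-I)\Sigma^{-1}$.

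Under rule (F), the symbols in (5) and (6) refer to $w=0$, and $h$ denotes the vector actually used in (2). Under (P$_w$), $h=h^P$.

**Lemma 1** *The following hold w.h.p.*

*a) For any given deterministic $B$ with $\|B\|_{op}\lesssim1$, we have $\max_{t\ne t'}|y_t'By_{t'}|\lesssim\sqrt{p\log p}$ and $\max_t|\langle\Psi_t,B\rangle|=o(p)$. In particular, $|y_t|^2=p+o(p)$.*

*b) $\|S_\pm(z)-I\|_{op}\lesssim\sqrt{p/T}$, and for all $x\in[-2,2]^T$,*
$$\Big\|T^{-1}\sum_tx_ty_ty_t'\Big\|_{op}\lesssim\|x\|_1^{1/2}+p/T .$$

*c) The diagonal entries of $\mathcal B^*\mathcal B$ are $\kappa+o(\kappa)$, and its off-diagonal part $E$ has operator norm $o(\kappa)$. Every principal submatrix of $E$ of order at most $T/R$ has operator norm $O(\kappa R^{-1/3})$.*

*d) For $x\in\{\mathbf 1,z\}$, $|\langle\zeta,x\rangle|\le p/T$ and $|\langle\Delta,\mathcal Bx\rangle|\le1$.*

*e) For all signs $\iota,i,k$, the set $\{t:z_t=\iota s_t=i,\ z_{t+1}=\iota s_{t+1}=k\}$ has density $\gtrsim1$. The sum of $y_ty_t'/T$ over this set has smallest eigenvalue $\gtrsim1$.*

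**Proof:** a) This follows from Gaussian linear and quadratic tail bounds, a union bound, and $|\langle\Delta,B\rangle|\lesssim\sqrt{\rho p}=o(p)$.

d), e) The two variables in d) are centered, with variances $O(1/T)$ and $O(\rho/T)$. Chebyshev's inequality gives d), and also the densities in e). For the eigenvalue bound, recall from [3] that the singular values of a $k\times p$ standard Gaussian matrix are at most $\sqrt k+\sqrt p+x$, and at least $\sqrt k-\sqrt p-x$, except with probability $2e^{-x^2/2}$.

b) Apply the same inequality separately in each state. Together with d), it gives the first claim. A union bound also gives
$$\Big\|\sum_{t\in\mathcal J}y_ty_t'\Big\|_{op}\lesssim p+k\log(eT/k)$$
simultaneously for all $k$ and all sets $\mathcal J$ of size $k$. The vector $(|x_t|/2)_t$ is a convex combination of indicators of sets of size at most $\lceil T\|x\|_1\rceil$, which proves the second claim.

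c) The entries are $\langle\Phi_t,\Phi_{t'}\rangle/T$, so a) gives the diagonal. For $E$ we use the following case of Theorem 3.2 of [1].

Let $V_1,\dots,V_T\in\mathbb R^n$ be independent and centered, with all unit linear forms of $\psi_1$-norm $O(1)$. Let $1\le k\le T$ and $0<\vartheta<1/4$ satisfy $k\log^2(2T/(\vartheta k))\le\vartheta^2n$. Then
$$\Big|\sum_{t\ne t'}x_tx_{t'}\langle V_t,V_{t'}\rangle\Big|\lesssim\vartheta n\sum_tx_t^2$$
for all $x$ with at most $k$ nonzero entries, except with probability
$$\exp\{-c\sqrt k\log(2T/(\vartheta k))\}+P(\max_t|V_t|\ge2\sqrt n),$$
where $c>0$ is an absolute constant.

Given the chain, $V_t=\Phi_t$ satisfies the hypotheses with $n=p^2$, because its linear forms are centered Gaussian quadratic forms. Now take $(k,\vartheta)=(T,\kappa^{-1/4})$ and $(k,\vartheta)=(\lfloor T/R\rfloor,R^{-1/3})$. ∎

In particular, $\mathcal B$ and $\mathcal B^*$ have norm $O(\sqrt\kappa)$. We use this without further mention.

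**Lemma 2** *Suppose that $\hat\pi_\pm$ and all $q_{ik}$ are $\gtrsim1$. Let $Q$ be the law (2), with soft labels $u^{\rm new}$.*

*a) For $i=\pm1$, $|u_t^{\rm new}-i|\asymp\psi(ih_t)$. This quantity is $\gtrsim1$ if a mode of $Q$ has $\sigma_t\ne i$.*

*b) $\operatorname{var}_Q\sum_tf_t(\sigma_t,\sigma_{t+1})\lesssim\sum_t\|f_t\|_\infty^2$ for all functions $f_t$.*

*c) $\chi:=T^{-1}\operatorname{var}_Q\sum_t\zeta_t\sigma_t\gtrsim T^{-1}\sum_te^{-|h_t|}$.*

**Proof:** Changing $\sigma_t$ from $-1$ to $+1$ changes $\log Q(\sigma)$ by $h_t+O(1)$, whatever the other coordinates are. This proves a).

Under $Q$ the path is an inhomogeneous Markov chain. The two rows of each of its transition matrices have entrywise ratios bounded above and below. The Dobrushin coefficients are therefore bounded away from one, covariances decay geometrically, and b) follows.

Given the odd coordinates, the even ones are independent, with variances $\asymp e^{-|h_t|}$. Apply the conditional variance formula, exchange the two parities and average to obtain c). ∎

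The hypothesis of Lemma 2 holds whenever $\|u-z\|_1=o(1)$, because $z$ is admissible and a law with soft labels $u$ gives probability $|u_t-z_t|/2$ to $\sigma_t\ne z_t$.

**Lemma 3** *Assume C3). W.h.p., for all $u$ with $\hat\pi_\pm\gtrsim1$, we have $\hat W_\pm\asymp\kappa/p$, and rule (F) returns $S_\pm+V_\pm$ with $\|V_\pm\|_{op}\lesssim\kappa/p$. If the eigenvalues of $S_\pm$ are $\gtrsim1$, then $\|h-h^P\|_\infty\lesssim\kappa$. If $S_\pm=I+o_{op}(1)$, then $\|h-h^P\|_\infty=o(\kappa)$.*

**Proof:** Let $\tilde K$ be the matrix $(K((t-t')/\ell))_{t,t'}$ with its rows and columns centered. Centering changes each entry by $O(\ell/T)$, so $\tilde K$ has absolute row sums $O(\ell)$. We have
$$N_\pm=\frac1{4T^2}\sum_{t,t'}\tilde K_{tt'}(1\pm u_t)(1\pm u_{t'})(X_t'X_{t'})^2. \tag{7}$$
The diagonal terms contribute $\asymp\kappa$. By Markov's inequality, the remaining terms have absolute sum $O_P(\ell p/T)=o_P(\kappa)$, uniformly in $u$.

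In the original coordinates, $\|S_\pm-\bar\Sigma\|_F\lesssim\sqrt\kappa+\sqrt\rho=o(\sqrt p)$. By C3), the denominator of $\hat W_\pm$ is thus $\asymp p$. In the whitened coordinates,
$$V_\pm=\hat W_\pm(\hat\alpha_\pm\bar\Sigma^{-1}-S_\pm),$$
and Lemma 1 b) gives the bound on its norm.

Along $\Sigma=S_\pm+xV_\pm$, $0\le x\le1$, the log density at $y_t$ has derivative
$$\tfrac12\langle y_ty_t'-\Sigma,\ \Sigma^{-1}V_\pm\Sigma^{-1}\rangle=O(\kappa).$$
If $S_\pm=I+o_{op}(1)$, this derivative equals $\frac12\hat W_\pm\{\langle\Psi_t,\alpha\bar\Sigma^{-1}-I\rangle+o(p)\}$, which is $o(\kappa)$ by Lemma 1 a). ∎

Next we describe the initial log-odds $H_t=z_th_t^P(z)$ in favor of the initial labels.

**Lemma 4** *a) W.h.p., $a(z)=o(\Lambda)$ and $T^{-1}\sum_t\psi(H_t)\le e^{-\Gamma+o(\Lambda)}$.*

*b) Suppose $\Gamma\le\log p$. For every sufficiently small fixed $d>0$ there is a fixed $x\ge0$ such that, w.h.p., both sets*
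$$\mathcal S_\iota=\{t:\ z_t=\iota s_t,\ |H_t|\le(x+8d)\Lambda\},\qquad\iota=\pm1,$$
*have density at least $e^{(x+d)\Lambda-\Gamma}$.*

**Proof:** a) At $u=z$, Lemma 1 shows that $D$ and $G_\pm-I$ are $O_{op}(\sqrt{p/T})$, and that
$$D=\mathcal Bz+o_F(\sqrt\kappa),\qquad\|D\|_F^2=\kappa+o(\kappa),\qquad\langle\Delta,D\rangle=o(\kappa),\qquad\langle\mathcal A\mathbf 1,D\rangle=o(\kappa).$$
Hence $a(z)=\beta\langle\Delta,D\rangle+O(\beta\sqrt{\rho\kappa p/T})=o(\Lambda)$. Integrating $\nabla\varphi$ between $\hat\Sigma_+$ and $\hat\Sigma_-$ gives
$$b(z)=-\beta\langle\mathcal A\mathbf 1-\beta\bar zD,D\rangle+o(\Lambda)=o(\Lambda).$$

Let $M^{\mathcal J}$ be computed from (5) after replacing $\Psi_t$ by zero for $t\in\mathcal J$. Removing one $\Psi_t$ changes $G_\pm$ by $O_F(p/T)$, and changes $D$ by $(z_t+o(1))\Psi_t/T$. Thus
$$M-M^{\{t\}}=\beta z_t\Psi_t/T+o_F(\beta p/T).$$
Since $\langle\Phi_t,\Psi_t\rangle=p^2+o(p^2)$, we obtain
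$$H_t=\Lambda+g_t+o(\Lambda),\qquad g_t=z_t\langle\Phi_t,M^{\{t\}}\rangle. \tag{8}$$
Moreover, w.h.p. for all $t$,
$$\|M^{\{t\}}\|_F^2=(1+o(1))\beta\Lambda,\qquad\|M^{\{t\}}\|_{op}\lesssim\beta\sqrt{p/T}. \tag{9}$$
Given the chain, $M^{\{t\}}$ is independent of $y_t$.

Let $B$ be deterministic and symmetric, with $\|B\|_F\lesssim\beta\sqrt\kappa$ and $\|B\|_{op}\lesssim\beta\sqrt{p/T}$. Let $r_i$ be the eigenvalues of $C_t^{1/2}BC_t^{1/2}$. For fixed real $\lambda$,
$$\log\mathbb E\big(e^{\lambda\langle\Phi_t,B\rangle}\mid s\big)=\sum_i\{-\tfrac12\log(1-2\lambda r_i)-\lambda r_i\}=\lambda^2\|B\|_F^2+o(\Lambda). \tag{10}$$
Here we used $\max_i|r_i|\to0$ and $\|\Delta B\|_F\le\sqrt\rho\,\|B\|_{op}=o(\beta\sqrt\kappa)$.

For $0\le\lambda\le1$ we have $\psi(x)\le e^{-\lambda x}$. On the event that $M^{\{t\}}$ satisfies (9), the conditional expectation of $\psi(\Lambda+g_t)$ is therefore at most $\exp\{-(\lambda-\beta\lambda^2)\Lambda+o(\Lambda)\}$. Optimize in $\lambda$, and use Markov's inequality and (8).

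b) Suppose first that $\beta_\infty=0$. By (8)–(10), all but $o(T)$ of the $H_t$ equal $\Lambda+o(\Lambda)$. As $\Gamma\sim\Lambda$, the choice $x=1-2d$ works.

Now let $\beta_\infty>0$. Put $x=(1-2\beta_\infty)_+$ and $\mathcal I(y)=(1-y)^2/(4\beta_\infty)$. Then $x+\mathcal I(x)=\lim\Gamma/\Lambda$ and $\mathcal I'(x)\le-1/2$. For $d\le\beta_\infty/8$, it follows that
$$\mathcal I(x+4d)\le\mathcal I(x)-3d/2 .$$

Let $\mathcal J=\{1,\dots,\lceil T/\kappa\rceil\}$. The arguments of Lemma 1 show that w.h.p. $\mathcal A\mathbf 1_{\mathcal J}$ and $\mathcal A(z\mathbf 1_{\mathcal J})$ are $O_F(1)$ and $O_{op}(\sqrt{p/T})$. Hence $M^{\mathcal J}$ satisfies (9), and $\|M^{\mathcal J}-M^{\{t\}}\|_F^2=o(\Lambda)$.

Given the chain and the observations outside $\mathcal J$, the variables $\tilde g_t=z_t\langle\Phi_t,M^{\mathcal J}\rangle$, $t\in\mathcal J$, are independent. By (10), their log moment generating functions, divided by $\Lambda$, converge to $\beta_\infty\lambda^2$ for every $\lambda$. The Gärtner–Ellis lower bound [4, Theorem 2.3.6] gives, for the conditional probability,
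$$P\big(|\Lambda+\tilde g_t-(x+4d)\Lambda|<d\Lambda\big)\ge e^{-\mathcal I(x+4d)\Lambda-o(\Lambda)}\ge e^{(x+3d/2)\Lambda-\Gamma-o(\Lambda)}.$$
The bound is uniform, since it holds along every sequence of matrices satisfying (9).

For each $\iota$, w.h.p. at least $Te^{-o(\Lambda)}$ indices in $\mathcal J$ have $z_t=\iota s_t$. Since $Te^{-\Gamma}\ge T/p\to\infty$, Chebyshev's inequality shows that w.h.p. the displayed event occurs for at least $2Te^{(x+d)\Lambda-\Gamma}$ of them.

Finally, apply (10) to $M^{\{t\}}-M^{\mathcal J}$ with $\lambda=\pm2/d$. By Markov's inequality, w.h.p. at most $Te^{-3\Lambda/2}=o(Te^{-\Gamma})$ indices in $\mathcal J$ have $|g_t-\tilde g_t|>d\Lambda$. Discard these and use (8). ∎

**Lemma 5** *Let $\delta\to0$ and $\eta=\sqrt{p/T}+\sqrt\delta$. W.h.p. the following hold for all $u=z+v\in[-1,1]^T$ with $\|v\|_1\le\delta$, where $m=\langle\zeta,v\rangle$.*

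*a) $\|S_\pm(u)-S_\pm(z)\|_{op}\lesssim\sqrt\delta+p/T$. Hence $S_\pm(u)$ and $G_\pm(u)$ are $I+O_{op}(\eta)$.*

*b) $a(u)=\Lambda\{(1+o(1))Rm+O(\sqrt{R\delta})+o(1)\}$.*

*c) $h(u)=h^P(z)+a(u)\zeta+\beta\mathcal B^*\mathcal Bv+e+r$, where*
$$\|e\|\lesssim\Lambda(\eta\sqrt\delta+\sqrt R|m|),\qquad\|r\|_\infty\lesssim\Lambda(o(1)+\sqrt R|m|+Rm^2).$$

**Proof:** Part a) follows from (4) and Lemma 1 b).

Put $\xi=\sqrt\kappa(\sqrt\delta+\sqrt R|m|)$. Since $\|v\|^2\le2\delta$, we have $\|\mathcal Av\|_F\lesssim\xi$. Also $|\bar u|\lesssim\eta$ and $\|S_\pm(z)-I\|_F\lesssim\sqrt\kappa$. Thus (4) gives
$$\hat\Sigma_\pm(u)-\hat\Sigma_\pm(z)=\pm\beta\mathcal Av+O_F(\beta\eta\xi).$$
By a) and the resolvent identity,
$$M(u)-M(z)=\beta\mathcal Bv+\beta m\Delta+O_F(\beta\eta\xi).$$
Taking the inner product with $\Delta$ gives b). Applying $\mathcal B^*$ gives the terms $\beta\mathcal B^*\mathcal Bv+e$ in c). The remainder is
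$$r=(b(u)-b(z))\mathbf 1-a(z)\zeta+h(u)-h^P(u).$$
The formula for $\nabla\varphi$ yields $|b(u)-b(z)|\lesssim(\sqrt\kappa+\xi)\beta\xi$. The other terms are $o(\Lambda)$ by Lemmas 3 and 4. ∎

We prove the three parts of Theorem 1 in reverse order, writing $v^j=u^j-z$.

**Proof of Theorem 1 c):** Choose $\varepsilon>0$ such that $\Gamma-4\varepsilon\Lambda\ge\log(T/p)$ for large $p$. Note that $\log p\lesssim\Lambda\le p$. Put
$$\delta_t=\begin{cases}e^{\varepsilon\Lambda}\psi(H_t),&H_t\ge2\varepsilon\Lambda,\\ 3,&\text{otherwise,}\end{cases}\qquad\mathcal U=\{u\in[-1,1]^T:\ |u_t-z_t|\le\delta_t\text{ for all }t\}.$$
By Lemma 4 a), the mean of the $\delta_t$ is at most
$$\delta:=e^{3\varepsilon\Lambda-\Gamma}\le(p/T)e^{-\varepsilon\Lambda}=o(1/R).$$
In particular, $\beta p\delta\le\Lambda e^{-\varepsilon\Lambda}\to0$. We show that one iteration maps $\mathcal U$ into itself, with strict inequalities.

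Deleting the rank-one term in $y_t$ from $\hat\Sigma_\pm(z)$ leaves a matrix $I+o_{op}(1)$ which does not involve $y_t$. The Sherman–Morrison formula and a Gaussian tail bound therefore give, w.h.p.,
$$\max_{t\ne t'}|y_t'G_\pm(z)y_{t'}|\lesssim\sqrt{p\log p}.$$
On $\mathcal U$, Lemma 5 a) gives $p\|G_\pm(u)-G_\pm(z)\|_{op}\lesssim\sqrt p+\Lambda$. Hence $(y_t'G_\pm(u)y_{t'})^2\lesssim p\Lambda$ for $t\ne t'$. Now
$$\frac{\partial h_t^P}{\partial u_{t'}}=\frac\beta{2T}\sum_\pm\frac{\langle y_ty_t'-\hat\Sigma_\pm,\ G_\pm(y_{t'}y_{t'}'-S_\pm)G_\pm\rangle}{1\pm\bar u}.$$
This is $O(\Lambda)$ for $t'=t$ and $O(\beta p\Lambda/T)$ otherwise.

Suppose $H_t\ge2\varepsilon\Lambda$, so that $\delta_t\le e^{-\varepsilon\Lambda}$. Integrating along the segment from $z$ to $u\in\mathcal U$ gives
$$|h_t^P(u)-h_t^P(z)|\lesssim\Lambda\delta_t+\beta p\Lambda\delta=o(1).$$
By Lemma 3, $z_th_t(u)\ge H_t-o(\Lambda)$ under either rule. Lemma 2 a) then gives $|u_t^{\rm new}-z_t|<\delta_t$. For the remaining $t$ this inequality is trivial. Since $z\in\mathcal U$, the claim follows. ∎

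**Proof of Theorem 1 b):** Choose $\varepsilon,\nu>0$ so small that $R^{1/3}\ge p^\nu$ and
$$e^{5\varepsilon\Lambda-\Gamma}=o(\delta),\qquad\text{where }\delta:=p^{-2\nu}/R .$$
If $\|v\|_1\le\delta$, then $|m|\le2\delta$, and Lemmas 5 and 1 c) give
$$z_th_t(u)\ge H_t-2\Lambda|v_t|-|(\beta Ev+e)_t|-o(\Lambda),\qquad\|e\|\lesssim\Lambda\sqrt\delta\,p^{-\nu}. \tag{11}$$

Let $k=\lceil\delta T\rceil$. Then $\delta T\to\infty$ and $2k\le T/R$. The vector $v$ is a convex combination of vectors in $[-2,2]^T$ with at most $k$ nonzero entries. By Lemma 1 c), every set $\mathcal J$ of size at most $k$ satisfies
$$\|\mathbf 1_{\mathcal J}(\beta Ev+e)\|\lesssim\Lambda\sqrt\delta\,p^{-\nu}.$$
Therefore the set $\mathcal E(u)=\{t:|(\beta Ev+e)_t|>\varepsilon\Lambda\}$ cannot contain $k$ points. Applying the same bound to $\mathcal E(u)$ itself shows that its density is $O(\delta p^{-2\nu})$.

Let $\mathcal J_0=\{t:H_t<4\varepsilon\Lambda\}$, which has density $o(\delta)$ by Lemma 4 a), and let $\mathcal J_{j+1}=\mathcal J_j\cup\mathcal E(u^j)$. We claim that for $j\le p^\nu$,
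$$\|v^j\|_1\le\delta,\qquad|v_t^j|\le e^{3\varepsilon\Lambda}\psi(H_t)\quad\text{for }t\notin\mathcal J_j .$$
This is clear for $j=0$. Suppose it holds up to $j$. For $t\notin\mathcal J_{j+1}$ we have $|v_t^j|\le e^{-\varepsilon\Lambda}$, so (11) gives $z_th_t(u^j)\ge H_t-2\varepsilon\Lambda$. Lemma 2 a) proves the second assertion for $j+1$.

The density of $\mathcal J_{j+1}$ is $o(\delta)+O((j+1)\delta p^{-2\nu})=o(\delta)$. Summing over $t$ and using Lemma 4 a) proves the first assertion. ∎

**Proof of Theorem 1 a):** Choose $0<\nu<1/3$ such that $Re^{-\Gamma}\ge p^{3\nu}$. In particular, $\Lambda\le4\log p$. Put
$$J=\lceil11/\nu\rceil,\qquad L=40/\zeta_*\ge40,\qquad d_j=(3L)^jd_0,\qquad\delta_j=e^{d_j\Lambda-\Gamma}.$$
The fixed number $d_0>0$ is chosen so small that $d_{J+1}\le\nu/4$ and Lemma 4 b) applies with $d=2d_j$ for all $j\le J$. Then $\delta_j\to0$ and $R\delta_j\ge p^{3\nu}$ for $j\le J+1$.

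Call iterate $j$ *quiet* if $a_j:=a(u^j)$ satisfies $|a_j|\le Ld_j\Lambda$. We show that the iterates cannot all be quiet, and that the first one which is not quiet leads to recovery.

*i) Quiet iterates.* Suppose $\|v^j\|_1\le\delta_j$, and put $A=1+|a_j|/\Lambda$. Lemma 5 b) gives $R|m|\lesssim A+\sqrt{R\delta_j}$, and hence
$$\sqrt R|m|\lesssim A\sqrt{\delta_j},\qquad Rm^2=o(A).$$
In Lemma 5 c) we thus have $\|\beta\mathcal B^*\mathcal Bv^j+e\|\lesssim\Lambda A\sqrt{\delta_j}$ and $\|r\|_\infty=o(\Lambda A)$. By Markov's inequality at level $\Lambda^{3/4}A$,
$$z_th_t(u^j)=H_t+a_jz_t\zeta_t+o(\Lambda+|a_j|) \tag{12}$$
outside an exceptional set of density at most $\Lambda\delta_j$.

If iterate $j$ is also quiet, then (12) and Lemmas 2 a) and 4 a) give
$$\|v^{j+1}\|_1\le2\Lambda\delta_j+e^{2Ld_j\Lambda-\Gamma+o(\Lambda)}\le\delta_{j+1}.$$
By induction, $\|v^j\|_1\le\delta_j$ whenever all earlier iterates are quiet.

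Now take $d=2d_j$ in Lemma 4 b). Each $\mathcal S_\iota$ has density at least $e^{(x+d_j)\Lambda}\delta_j\gg\Lambda\delta_j$, so at least half of it is not exceptional. If iterate $j$ is quiet, then $|h_t|\le(x+16d_j+2Ld_j+o(1))\Lambda$ on that half. Lemma 2 c) shows that the quantity $\chi_j$ belonging to $Q^{j+1}$ satisfies
$$R\chi_j\ge Re^{-\Gamma-d_{j+1}\Lambda}\ge p^{2\nu}. \tag{13}$$

*ii) W.h.p. some iterate $j\le J$ is not quiet.* We perturb the data by an amount too small to affect their law, and show that quiet iterations amplify the perturbation. For $0\le\tau\le\tau_0:=p^{-10}$, put
$$y_t(\tau)=\exp(\tau z_t\Delta/2)\,y_t .$$
Given the chain, the Kullback–Leibler divergence between the perturbed and the original sample is $O(T\rho\tau_0^2)$. Their total variation distance therefore tends to zero, uniformly in $\tau$.

Run the algorithm on $y(\tau)$, with $\Phi_t(\tau)=y_t(\tau)y_t(\tau)'-C_t$. Each $\Phi_t$ changes by $O_F(p^{-9})$, and each $H_t$ by $O(p^{-8})$. These changes are negligible in Lemmas 1, 3 and 4. On an event of probability tending to one, the conclusions of i) thus hold simultaneously for all $\tau$. We work on this event, and denote derivatives in $\tau$ by a dot.

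Let $I_j$ be the set of $\tau\in[0,\tau_0]$ for which iterates $0,\dots,j-1$ are quiet. Put $\lambda_j=1+\langle\zeta,\dot u^j\rangle$. We prove by induction that, on $I_j$,
$$\lambda_j\ge p^{j\nu},\qquad\|\dot u^j\|+\max_{i,k}|\dot q^j_{ik}|=o(\lambda_j\sqrt R). \tag{14}$$
This is trivial for $j=0$. Assume (14) and let $\tau\in I_{j+1}$. By i), the matrices $D$, $S_\pm-I$ and $\hat\Sigma_\pm-I$ are $O_F(\sqrt\kappa)$ and $o_{op}(1)$.

Write $B\circ B'=(BB'+B'B)/2$. The derivative of $y_ty_t'$ is $z_t\,\Delta\circ y_ty_t'$. Also
$$(1\pm u_t)z_t=\pm(1\pm u_t)+O(|v_t|).$$
By Lemma 1 b), the derivative of $S_\pm$ at fixed $u$ is thus $\pm\Delta+o_F(\sqrt\rho)$. By (4), the motion of $u$ adds
$$\pm(1+o(1))\langle\zeta,\dot u^j\rangle\Delta+O_F(\sqrt\kappa\|\dot u^j\|).$$
Together with (14), this gives
$$\dot S_\pm=\pm\lambda_j\Delta+o_F(\lambda_j\sqrt\rho),\qquad\dot S_0=O_F(\sqrt\rho).$$
Differentiating $M=\beta G_-DG_+$ and using $\|D\|_{op}=o(1)$, we obtain
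$$\dot M=\beta\lambda_j\Delta+o_F(\beta\lambda_j\sqrt\rho),\qquad\dot a_j=(1+o(1))\Lambda R\lambda_j. \tag{15}$$

By (6),
$$\dot h_t^P=\dot a_j\zeta_t+(\mathcal B^*\dot M)_t+z_t\langle\Phi_t+C_t,\Delta\circ M\rangle+\dot b .$$
The second and third terms have norm $O(\beta\lambda_j\sqrt{\kappa\rho})$, because $\|M\|_F\lesssim\beta\sqrt\kappa$ and $\|C_t\circ\Delta\|_F\lesssim\sqrt\rho$. The same bound holds for $\dot b$. Indeed, $\hat\Sigma_\pm$ has derivative $w\dot S_0+\beta\dot S_\pm$, while the two gradients $\nabla\varphi(\hat\Sigma_\pm)$ are $O_F(\sqrt\kappa)$ and differ by $O_F(\beta\sqrt\kappa)$. Under (P$_w$) we conclude that
$$\dot h=(1+o(1))\Lambda R\lambda_j\,\zeta+\tilde e,\qquad\|\tilde e\|\lesssim\Lambda\sqrt R\,\lambda_j, \tag{16}$$
where the factor $1+o(1)$ does not depend on $t$.

Under rule (F) we must also differentiate $V_\pm$. By Lemma 1 a), $(X_t'X_{t'})^2$ and its derivative are $O(p\log p)$ for $t\ne t'$, and $O(p^2)$ for $t=t'$. Thus (7) gives $|\dot N_\pm|\lesssim\kappa\log p\,(1+\|\dot u^j\|)$. The denominator of $\hat W_\pm$ has derivative $O(p\|\dot u^j\|+\sqrt p\|\dot S_\pm\|_F)$. As $\kappa=\Lambda\le4\log p$ under this rule,
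$$\|\dot V_\pm\|_F\lesssim\frac{\kappa\log p}{\sqrt p}(1+\|\dot u^j\|)+\frac\kappa p\|\dot S_\pm\|_F=o(\lambda_j\sqrt\rho).$$
Hence $S_\pm+V_\pm$ obeys all the estimates used above for $S_\pm$, and (16) holds under (F) as well.

Let $Z=\sum_t\zeta_t\sigma_t$. By (16), the logarithm of the right-hand side of (2) has derivative
$$\mathcal H(\sigma)=(\tfrac12+o(1))\Lambda R\lambda_jZ+\mathcal H_1(\sigma).$$
Lemma 2 b), (14) and (16) give $\operatorname{var}\mathcal H_1\lesssim T\Lambda^2R\lambda_j^2$ under $Q^{j+1}$. The first term has variance of order $T\Lambda^2R^2\lambda_j^2\chi_j$, which dominates by (13).

The derivative of the expectation of any $f(\sigma)$ is $\operatorname{cov}(f,\mathcal H)$. The Cauchy–Schwarz inequality and Lemma 2 b) therefore yield
$$\lambda_{j+1}=1+(\tfrac12+o(1))\Lambda R\chi_j\lambda_j,$$
$$\|\dot u^{j+1}\|+\max_{i,k}|\dot q_{ik}^{j+1}|\lesssim\Lambda R\lambda_j\sqrt{\chi_j}\lesssim\lambda_{j+1}/\sqrt{\chi_j}.$$
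With (13), this proves (14) for $j+1$.

Each $I_j$ is an interval, possibly empty. Indeed, suppose that $I_j$ is one. The function $a_j$ is smooth on $I_j$, and by (15) its derivative is positive wherever $|a_j|\le Ld_j\Lambda$. It can leave this band only upwards and cannot return, so $I_{j+1}$ is an interval.

On $I_{J+1}$ we have $|a_J|\le\Lambda$ and $\dot a_J\ge\Lambda p^{11}$. Its length is thus at most $2p^{-11}=o(\tau_0)$. By the total variation bound and Fubini's theorem,
$$P(0\in I_{J+1})\le\tau_0^{-1}\int_0^{\tau_0}P(\tau\in I_{J+1})\,d\tau+o(1)=o(1).$$

*iii) The first iterate which is not quiet.* Return to $\tau=0$. Let $j\le J$ be this iterate, and let $\iota$ be the sign of $a_j$. Outside the exceptional set in (12),
$$z_th_t\ge H_t\quad\text{if }z_t=\iota s_t,\qquad z_th_t\le H_t-20d_j\Lambda\quad\text{if }z_t=-\iota s_t .$$
The first inequality and Lemma 4 a) give $\|v^{j+1}\mathbf 1_{\{z=\iota s\}}\|_1\le3\Lambda\delta_j$. The second gives $z_th_t\le x\Lambda$ on at least half of $\mathcal S_{-\iota}$, so $\|v^{j+1}\|_1\gtrsim e^{d_j\Lambda}\delta_j$. Consequently $u^{j+1}=z+v$ satisfies
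$$\mu:=\|v\|_1\ge p^\nu/R,\qquad\|v\mathbf 1_{\{z=\iota s\}}\|_1\le\mu/\Lambda. \tag{17}$$

*iv) Recovery.* We show that (17) implies
$$\|u^{\rm new}-\iota s\|_1\lesssim R^{-1}+(R\mu)^{-2}. \tag{18}$$
Relabel the true states so that $\iota=1$. By the second part of (17) and Lemma 1 b), e), all $\hat\pi_\pm$ and $q_{ik}$ are $\gtrsim1$, and the eigenvalues of $S_\pm$ are $\asymp1$.

If $z_t=-s_t$, then $\zeta_tv_t=|\zeta_t||v_t|$. Hence $\langle\zeta,v\rangle\asymp\mu$. By (5) and Lemma 1 d), we can write $D=m_0\Delta+U$, where
$$m_0=\frac{\langle\zeta,u-\bar u\mathbf 1\rangle}{1-\bar u^2}\asymp\mu,\qquad\|U\|_F\lesssim\sqrt\kappa,\qquad|\langle\Delta,U\rangle|\lesssim\sqrt{\rho\kappa\mu}.$$

Let $G_x=(S_0+xD)^{-1}$. Integrating the gradient of $\frac12\{\operatorname{tr}(C_t\Sigma^{-1})+\log\det\Sigma\}$ between $\hat\Sigma_+$ and $\hat\Sigma_-$ gives
$$a\zeta_t+b=\frac12\int_{-\beta(1+\bar u)}^{\beta(1-\bar u)}\langle G_x(\zeta_t\Delta-\mathcal A\mathbf 1-xD)G_x,\ D\rangle\,dx .$$
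We have $\|G_x\Delta G_x-\Delta\|_F\lesssim\|G_x-I\|_F\lesssim\sqrt\kappa+\mu\sqrt\rho$. The integrand is therefore
$$(\zeta_t-xm_0)\,m_0\operatorname{tr}(G_x\Delta G_x\Delta)+O(\sqrt{\rho\kappa\mu}+\kappa).$$
The trace is $\asymp\rho$, and the error is $o(\rho\mu)$ because $R\mu\to\infty$.

Throughout the range of integration, $\bar\zeta+xm_0$ is a weighted average of the coordinates of $\zeta$. Thus $s_t(\zeta_t-xm_0)\ge-|\bar\zeta|=-o(1)$. On the part of the range where $s_tx\le0$, which has length $\gtrsim\beta$, the same quantity is at least $\zeta_*$. It follows that
$$s_t(a\zeta_t+b)\gtrsim\beta\rho\mu=\Lambda R\mu\qquad\text{for all }t .$$

The remaining term of (6) satisfies $\|\mathcal B^*M\|\lesssim\Lambda(1+\mu\sqrt R)$, and $\|h-h^P\|_\infty\lesssim\Lambda$ by Lemma 3. Hence $s_th_t\gtrsim\Lambda R\mu$ outside a set of density $O(R^{-1}+(R\mu)^{-2})$. Lemma 2 a) now proves (18).

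The right-hand side of (18) is polynomially small, while $\Lambda\le4\log p$. So $u^{\rm new}$ again satisfies (17), now with $\mu\asymp1$. All later iterates then satisfy (17) and have error $O(1/R)$. This proves a) with $J_0=J+3$. ∎

**Proof of Corollary 1:** By C1), whitening changes Frobenius norms only by bounded factors. For the true labels, the error of $S_\pm(s)$ is $\mathcal B(\mathbf 1\pm s)/(1\pm\bar s)$, which has norm $\asymp\sqrt\kappa$ by Lemma 1 c). Since $\|V_\pm\|_F\lesssim\kappa/\sqrt p=o(\sqrt\kappa)$, we get $\mathcal L(s)\asymp\kappa$.

If $\|u-\iota s\|_1\lesssim1/R$, then (4), with $\iota s$ in place of $z$, gives
$$\|S_\pm(u)-S_\pm(\iota s)\|_F\lesssim\sqrt{\kappa/R}+\sqrt\rho/R=o(\sqrt\kappa).$$
Hence $\mathcal L(u)/\mathcal L(s)\to1$. If instead $\|u-z\|_1=o(1/R)$, both estimates are $I+O_F(\sqrt\kappa)$. Both true matrices are at distance $\asymp\sqrt\rho$ from $I$, so $\mathcal L(u)\asymp\rho$.

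It remains to check the conditions of Theorem 1. In a), $\kappa\lesssim\log p$, so $\log R\sim\log\rho$. In b), use $R\le\rho$ and $T/p\le p$. In c), $\Lambda=\min(\kappa,\sqrt{\log p})\to\infty$ and $\Gamma\le\Lambda=o(\log R)$. ∎

**Proof of Corollary 2:** The EM algorithm for this likelihood is Algorithm 1 with rule (P$_0$) and with $\hat\pi_{\sigma_1}$ replaced by $1/2$ in (2). The proof of Theorem 1 c) applies unchanged.

Let $\Theta$ be the image under the M-step of all laws whose soft labels lie in $\mathcal U$. This is a compact subset of the interior of the parameter space. Let $\vartheta^*$ maximize the likelihood on $\Theta$. The E-step at $\vartheta^*$ satisfies the inequalities $|u_t-z_t|\le\delta_t$ strictly. Thus one EM iteration maps every parameter near $\vartheta^*$ into $\Theta$. Since EM does not decrease the likelihood, $\vartheta^*$ is a local maximum. Lemma 5 a) gives the bound on its covariance matrices.

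The construction succeeds w.h.p. along every sequence of admissible paths, and hence uniformly over such paths. By Markov's inequality, w.h.p. it succeeds for at least $2^{T-1}$ paths $z$. The soft labels of the resulting maximum are within $o(1)$ of $z$ in $\|\cdot\|_1$, so any one maximum arises from at most $2^{o(T)}$ paths. ∎
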